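# The Price of Optimal Accuracy in Online Multiclass Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mistake bound for online boosting has two terms, an asymptotic error rate and an excess loss. With $N$ weak learners, online boost-by-majority has the best error rate and an excess loss of order $\sqrt N$, while the known lower bounds on the excess loss do not grow with $N$. We determine the trade-off between the two terms. The exactly optimal error rate costs $\Theta(\sqrt N)$. Any larger constant multiple of it costs $(\kappa+o(1))\ln N$, where $\kappa$ is an explicit function of the edge and the number of classes. A new algorithm attains this constant, and no booster that predicts by plurality vote can. The results are new even for two classes.

## 1 Introduction

*Online boosting* combines $N$ weak online learners into one accurate predictor. Each learner beats random guessing by an *edge* $\gamma$, apart from an additive *excess loss* $S$. Over $T$ rounds, a booster then guarantees at most $\epsilon T+\Lambda S$ mistakes. Here $\epsilon$ is its asymptotic error rate, and $\Lambda S/\epsilon$ is its sample complexity.

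Beygelzimer, Kale and Luo [2] introduced this model for binary labels. Jung, Goetz and Tewari [10] extended it to $k$ classes with the *cost matrices* of Mukherjee and Schapire [11]. Their algorithm, OnlineMBBM, matches the error $\epsilon_N$ of a plurality of $N$ independent voters, with $\Lambda=O(k^{5/2}\sqrt N)$. Their lower bound is $\Lambda=\Omega(k/\gamma)$. Both papers bound the number of learners and the sample complexity from below by separate examples, which leaves open how the two interact.

Later algorithms reduce $\Lambda$ at a large cost in accuracy. Foster et al. [7] obtain $\Lambda=\tilde O(k/\gamma)$ with error rate $\tilde O(1/(N\gamma^2))$, and Agarwal, Kale and Zimmert [1] make that method efficient. Boosters based on online convex optimization [3, 13] also have error polynomial in $1/N$, whereas $\epsilon_N$ is exponentially small. Noarov and Roth [12] need only one learner, but they assume a stronger, real-valued oracle.

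We find the best $\Lambda$ for error rates near the optimum. For fixed $k$ and $\gamma$, as $N\to\infty$, the answer is as follows (Theorem 6).

| Error rate | Optimal $\Lambda$ |
|---|---|
| below $\epsilon_N$ | $\infty$ |
| $\epsilon_N$ | $\Theta(\sqrt N)$ |
| $(1+e^{-\xi})\epsilon_N$, for $0\le\xi\le N$ | $\Theta(\ln N+\sqrt\xi)$ |
| $A\epsilon_N$, for a constant $A>1$ | $(\kappa+o(1))\ln N$ |
| $e^{\Delta}\epsilon_N$, for $1\le\Delta=o(N)$ | $(\kappa+o(1))\ln(N/\Delta)$ |

Thus the $\sqrt N$ of OnlineMBBM is unavoidable at its exact error rate. A relative concession of $1/N$ in accuracy reduces it to $\kappa\ln N$, and no further. For small edges and many classes, $\kappa$ is about $k/(\gamma\ln k)$. In that regime every plurality booster is worse by a factor of at least about $\log_2k$, whatever cost matrices it uses.

Several of our tools are classical. The potential method comes from [8, 14, 11, 2, 10], and limiting the weights goes back to MadaBoost and smooth boosting [6, 15]. We read a potential as a bet against a label, as in Shafer and Vovk [16]. The lower bounds start from the random learners of [2, 10], and use Chernoff's tilting [4] and Huber's idea of least favorable contamination [9]. The new ingredients are an adversary that spends the learners' excess loss on many scales, and a voting rule that matches it.

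## 2 Preliminaries

Fix $k\ge2$ and $\gamma\in(0,1)$. Put $q=(1-\gamma)/k$ and $p=q+\gamma$. The distribution $\mathbf u^y$ gives mass $p$ to label $y$ and mass $q$ to each other label. Under $P_y$, votes are independent draws from $\mathbf u^y$. The vector of vote counts is $\mathbf s$. Let $\epsilon_N$ be the probability under $P_y$ that the plurality of $N$ votes, with uniform tie-breaking, differs from $y$. Define
$$a=\ln\frac pq,\qquad B=ka,\qquad D=\gamma a,\qquad I=-\ln\big(2\sqrt{pq}+(k-2)q\big).$$
Since $D=\mathrm{KL}(\mathbf u^1\|\mathbf u^2)$, Jensen's inequality gives $D>2I>0$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $k$, $\gamma$ and a tolerance $\eta$.

### 2.1 Weak learners and the optimal excess loss

A *cost row for $y$* is a nonnegative vector $\mathbf g\in\mathbb R^k$ with $\mathbf g[y]=0$. In round $t$, the booster sees $\mathbf x_t$ and consults the learners in a fixed order. Each learner receives $\mathbf x_t$ and a matrix $\mathbf C_t$, and returns a vote $v_t\in[k]$. Row $y$ of the matrix is a cost row for $y$ with $\ell_1$ norm at most 1, and it may depend on everything the booster has seen. The booster then predicts by an arbitrary randomized rule, and the label $y_t$ is revealed.

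**Definition 1 (Weak learning condition [10, 7]).** A learner and an adversary satisfy the condition with excess loss $S$ if, for every $T$ and all adaptively chosen matrices,
$$\sum_{t=1}^T\big(\mathbf C_t[y_t,v_t]-q\|\mathbf C_t[y_t]\|_1\big)\le S.\tag{1}$$

As in [7], the importance weight is absorbed into the row. In the notation of [10], it is $w_t=\|\mathbf C_t[y_t]\|_1$. Both algorithms of [10] fit this protocol.

Let $\mathcal M_N(T,S)$ be the minimax expected number of mistakes when all $N$ learners satisfy (1). We study
$$\Lambda_N(\epsilon)=\inf\{\Lambda\ge0:\ \mathcal M_N(T,S)\le\epsilon T+\Lambda S\ \text{ for all }T\ge1,\ S>0\}.$$
Define $\Lambda_N^{\rm pl}(\epsilon)$ in the same way for boosters that always predict a label with the most votes. This class contains OnlineMBBM with any loss and any potential.

**Remark.** In [10], condition (1) may fail with probability $\delta$. Our lower bounds use learners that never fail, so they apply for every $\delta$. Our upper bounds control the sum of the conditional mistake probabilities on every run where (1) holds. They therefore carry over with probability $1-N\delta$.

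### 2.2 Potentials with bounded weights

The learner consulted when $j$ votes remain is said to be at *position* $j$, so positions run from $N$ down to 1. A *potential for $y$ with weights $\lambda_j$* is a sequence $\Phi_N,\dots,\Phi_0$ of nonnegative functions of the votes cast so far in the round, with the following property. At every position $j$ and history, there is a cost row $\mathbf g$ for $y$ such that $\|\mathbf g\|_1\le\lambda_j$ and
$$\Phi_{j-1}\le\Phi_j+\mathbf g[v]-q\|\mathbf g\|_1\quad\text{for every next vote }v.\tag{2}$$
Potentials can be added, and their weights then add. A potential can also be frozen at any time. The next lemma is the argument of [10, Theorem 2], allowing dependence on the order of the votes.

**Lemma 2.** Fix a prediction rule. Suppose every label $y$ has a potential with weights $\lambda_j$, such that $\Phi_N\le\epsilon$ and $\Phi_0\ge\mathbb P(\hat y\ne y\mid\text{votes})$. Then $\Lambda_N(\epsilon)\le\sum_j\lambda_j$.

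*Proof.* At position $j$, use $\mathbf g/\lambda_j$ as row $y$ of the matrix. Sum (2) for the true label over positions and rounds, and apply (1) to each learner. ∎

## 3 An algorithm with logarithmic excess loss

### 3.1 Cost rows and the optimal constant

Suppose label 1 trails label 2, and the booster can afford only a row of norm $b\in[0,B]$ against label 1. It will use
$$\mathbf g_b=\begin{cases}b\,\mathbf e_2,&0\le b\le a,\\ a\,\mathbf e_2+\frac{b-a}{k-1}(\mathbf 1-\mathbf e_1),&a\le b\le B.\end{cases}$$
Set
$$X_b(v)=\mathbf g_b[v]-qb,\qquad H(b)=-\ln\mathbb E_{v\sim\mathbf u^2}\,e^{-X_b(v)}.$$
Thus $H(b)$ measures how much evidence per vote such a row collects when label 2 is true. The constants in our results are
$$\kappa=\left(\int_{2I}^{D}\frac{dx}{H^{-1}(x)}\right)^{-1},\qquad \kappa_0=\frac{k}{\gamma\ln(D/(2I))}.$$

**Lemma 3.** The function $H$ is continuously differentiable and strictly concave, and it increases from $H(0)=0$ to $H(B)=D$. We always have $\kappa<\kappa_0$. As $\gamma\to0$ with $k$ fixed,
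$$\frac1{\gamma\kappa}\to\frac{\ln k}{k-1}+\ln\Big(1+\frac1{\sqrt k}\Big)-\frac1{\sqrt k},\qquad\frac1{\gamma\kappa_0}\to\frac{\ln2}k.$$

The proof is in Appendix A.

### 3.2 Online multiclass boost-by-duels (OnlineMBD)

The algorithm compares labels in pairs. In a *duel* between $y$ and $l$, a score $z_y=-z_l$ records the evidence against $y$. While the duel is close, the score is half the log-likelihood ratio, and the usual exponential potential needs only tiny weights. When a label falls far behind, that potential would need large weights. The label then switches to a concave potential, and the duel changes how it scores votes.

The parameters are a tolerance $0<\eta<\min(1,D-2I)$ and two numbers $\Delta,\xi\ge0$ that set the target error. Choose $\tau\in(0,\frac12]$ with $\tau(B+D)\le1$ and $\tau(B+D)^2\le\eta/2$. Let $J=\lceil C_0(1+\Delta+\xi)\rceil$ for a large constant $C_0$, and let $r^*=D-2I-\eta$. Define
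$$R(\omega)=\frac1\tau\ln(1+e^{\tau\omega}),\qquad F(r)=\kappa_\eta\int_0^{\min(r,r^*)}\frac{dx}{H^{-1}(2I+\eta+x)},$$
where $\kappa_\eta$ is chosen so that $F(r^*)=1$. Then $F$ is concave, and $\kappa_\eta\to\kappa$ as $\eta\to0$.

With $j\ge J$ votes remaining, put
$$\omega_y=z_y-jI-\xi,\qquad r_y=R(\omega_y)/j.$$
Call $y$ *exposed* if $F(r_y)<e^{\omega_y}$. We will show that at most one label in a duel is exposed. When there is one, we name it $y$, and we evaluate $X_b$ with $y$ in the role of label 1 and its opponent $l$ in the role of label 2.

Finally, let $f(z)$ be $\frac12+\frac z{2\Delta}$ clipped to $[0,1]$. For $\Delta=0$, let $f$ be the unit step with $f(0)=\frac12$.

**Algorithm 1 (One duel).** Start from $z_y=z_l=0$.

1. For $j=N,\dots,J+1$, with $v$ the vote at position $j$:
   - If neither label is exposed, take a *plain step*: add $\frac a2(\mathbb 1[v=l]-\mathbb 1[v=y])$ to $z_y$.
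   - If $y$ is exposed and $r_y\ge r^*$, then $y$ loses and the duel ends.
   - If $y$ is exposed and $r_y<r^*$, take a *guarded step*: set $b=H^{-1}(2I+\eta+r_y)$ and add $X_b(v)-H(b)+I$ to $z_y$.
2. When $J$ votes remain:
   - If neither label is exposed, take $J$ plain steps. Then $y$ loses with probability $f(z_y)$, and otherwise $l$ loses.
   - If $y$ is exposed and $r_y\ge r^*$, then $y$ loses.
   - If $y$ is exposed and $r_y<r^*$, let $G$ be the sum of $X_B(v)$ over the last $J$ votes. Then $y$ loses if $G\ge\eta J/2$, and otherwise $l$ loses.

In each round, OnlineMBD runs all duels on the same votes. After $\lceil(1-\zeta)N\rceil$ votes, where $\zeta>0$ is a small constant, it keeps two labels with the most votes and abandons the other duels. It predicts the winner of the remaining duel. Its cost matrices come from Lemma 2, applied to the potentials in Appendix B. It needs neither $T$ nor $S$.

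**Theorem 4 (Upper bounds on the excess loss).** For every $\eta>0$ there is a constant $C$ such that:

(a) $\Lambda_N(Ce^{\Delta-NI})\le(\kappa+\eta)\ln(N/\Delta)+C$ for $1\le\Delta\le N/C$;

(b) $\Lambda_N(\epsilon_N+Ce^{-\xi-NI})\le(\kappa+\eta)\ln N+C\sqrt\xi$ for $1\le\xi\le N/C$;

(c) $\Lambda_N(\epsilon_N)\le C\sqrt N$.

OnlineMBD attains (a) and (b). Part (c) is the bound of [10] with random tie-breaking. The proofs are in Appendix B.

## 4 Lower bounds and the optimal trade-off

The earlier lower bounds let all learners guess on the same rounds. Our adversary waits for a round in which, with $n$ votes remaining, a wrong label leads by about $2In/a$. Such rounds are just frequent enough to matter. It then biases the next votes so that the whole transcript is plausible under the wrong label, leaving a constant fraction of the $n$ votes untouched. Different scales $n$ therefore draw on different learners' excess loss, and there are logarithmically many scales.

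**Theorem 5 (Lower bounds on the excess loss).** For every $\eta>0$ there are $c,C>0$ such that, for $N\ge C$:

(a) $\Lambda_N(e^{\Delta-NI})\ge(\kappa-\eta)\ln(N/\Delta)-C$ for $\ln N\le\Delta\le N$;

(b) $\Lambda^{\rm pl}_N(e^{\Delta-NI})\ge(\kappa_0-\eta)\ln(N/\Delta)-C$ for $\ln N\le\Delta\le N$;

(c) $\Lambda_N((1+e^{-\xi})\epsilon_N)\ge c\sqrt{\min(\xi,N)}$ for $\ln^2N\le\xi\le\infty$.

The proof is in Appendix C. The remaining statements are derived in Appendix D.

**Theorem 6 (Optimal trade-off).** We have $\Lambda_N(\epsilon)=\infty$ for $\epsilon<\epsilon_N$. As $N\to\infty$,
$$\begin{aligned}\Lambda_N(e^\Delta\epsilon_N)&=(\kappa+o(1))\ln(N/\Delta)&&\text{for }1\le\Delta=o(N),\\ \Lambda_N((1+e^{-\xi})\epsilon_N)&=(\kappa+o(1))\ln N&&\text{for }0\le\xi=o(\ln^2N),\\ \Lambda_N((1+e^{-\xi})\epsilon_N)&=\Theta\big(\ln N+\sqrt{\min(\xi,N)}\big)&&\text{for }0\le\xi\le\infty.\end{aligned}$$

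We can also fix the accuracy and ask what extra learners buy. Let $N(\epsilon)$ be the least $N$ with $\Lambda_N(\epsilon)<\infty$.

**Corollary 7 (Learners versus sample complexity).** As $\epsilon\to0$, we have $N(\epsilon)\sim I^{-1}\ln(1/\epsilon)$. Moreover:

(a) With $N=N(\epsilon)$, we have $\Lambda_N(\epsilon)\ge(\kappa-o(1))\ln\ln(1/\epsilon)$.

(b) With $N=\lceil(1+\rho)N(\epsilon)\rceil$, we have $\Lambda_N(\epsilon)=(\kappa+o(1))\ln(1/\rho)$ as $\epsilon\to0$ and then $\rho\to0$.

For comparison, the value with plentiful learners is bounded, and it can be found without asymptotics.

**Proposition 8 (Plentiful learners).** If $N\ge k/(\gamma\epsilon)^2$, then
$$\frac{k-1-k\epsilon}\gamma\le\Lambda_N(\epsilon)\le\frac{k-1}\gamma.$$

So a booster that uses $(1+o(1))N(\epsilon)$ learners misses the best sample complexity by an unbounded factor.

**Remark.** Parts (a) and (b) of Theorem 5 do not rely on very large $S$. Their proof works for each single $S\ge N^5$, which is polylogarithmic in $1/\epsilon_N$. Part (c) lets $S\to\infty$. All the lower bounds use the sequential protocol of Section 2.1, and the learners they construct are correlated with each other. We have not determined the leading constant in the square-root regime or the exact constant for plurality boosters.

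## Appendix A Proof of Lemma 3

Define the distribution $\pi_b[v]=\mathbf u^2[v]e^{H(b)-X_b(v)}$. For $b\le a$, it is proportional to $(q,pe^{-b},q,\dots,q)$. For $b\ge a$, it is proportional to $(1,e^{-x},\dots,e^{-x})$ with $x=(b-a)/(k-1)$. Hence $\pi_b[2]$ decreases continuously and strictly from $p$ to $q$, and $\pi_B=\mathbf u^1$. Also, $\pi_b$ equals $\pi_b[2]$ throughout the support of $\mathbf g_b$. Differentiating $H$ therefore gives
$$H'(b)=\pi_b[2]-q=\max_{l\ne1}\pi_b[l]-q,\qquad \mathrm{KL}(\pi_b\|\mathbf u^2)=H(b)-bH'(b).\tag{3}$$
This proves the claims about $H$, including $H(B)=D$. Strict concavity gives $H^{-1}(x)<Bx/D=kx/\gamma$ on $(0,D)$. Integrating the reciprocal gives $\kappa<\kappa_0$.

As $\gamma\to0$, we have $a\sim k\gamma$, $D\sim k\gamma^2$ and $2I\sim k\gamma^2/2$. This gives the limit for $\kappa_0$. Expanding $\pi_b[2]$ to first order shows that, uniformly,
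$$\frac{H'(k\gamma x)}\gamma\to\chi(x)=\begin{cases}1-(1-1/k)x,&0\le x\le1,\\ \frac{k-x}{k(k-1)},&1\le x\le k.\end{cases}$$
The equation $\int_0^{x_0}\chi=\frac12$ has the solution $x_0=1/(1+k^{-1/2})$. Consequently
$$\frac1{\gamma\kappa}=\frac1\gamma\int_{H^{-1}(2I)}^B\frac{H'(b)}b\,db\to\int_{x_0}^k\frac{\chi(x)}x\,dx=\frac{\ln k}{k-1}+\ln(1+k^{-1/2})-k^{-1/2}.\qquad∎$$

## Appendix B Analysis of OnlineMBD

We use three elementary facts.

**(P1)** Suppose $\Phi_{j-1}\le\Psi(v)$, where $\Psi\ge0$ is smallest at $v=y$ and $\mathbb E_{\mathbf u^y}\Psi\le\Phi_j$. Then (2) holds with $\mathbf g=\Psi-\Psi(y)$, and $\|\mathbf g\|_1\le\Phi_j/q$. Indeed, $\mathbb E_{\mathbf u^y}\Psi=\Psi(y)+q\|\mathbf g\|_1$.

**(P2)** Let $G=\sum_jG_j(v_j)$, where $v_j$ is the vote at position $j$ and each $G_j$ is smallest at $y$. Let $\varphi\ge0$ be nondecreasing and $L$-Lipschitz. By (P1), the conditional expectations of $\varphi(G)$ under $P_y$ form a potential with weights $L\sum_v(G_j(v)-G_j(y))$. A *ramp* below means an affine function clipped to $[0,1]$.

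**(P3)** Over $j$ votes from $P_y$, the difference $\mathbf s[l]-\mathbf s[y]$, for $l\ne y$, takes any given value with probability at most $C/\sqrt{j+1}$. This follows from the Berry–Esseen theorem, as in [10, Lemma 10].

### B.1 Potentials for one duel

Let $\psi_j(z)=\mathbb E f(z+Z_j)$, where $Z_j$ is the sum of $j$ plain steps under $P_y$.

**Lemma 9.** If $C_0$ is large enough and $J\le N$, each label in a duel has a potential that starts at no more than $\psi_N(0)+2e^{-NI-\xi}$ and ends at no less than its conditional probability of losing. Its weights are
$$\lambda_j=\frac{(1+\eta)\kappa_\eta}{j-1}+\frac C{j^{1+\tau}}\quad(j>J),\qquad \lambda_j=\frac CJ+C\min\Big(\frac1\Delta,\frac1{\sqrt j}\Big)\quad(j\le J).$$

*Proof.* Write $z,\omega,r$ for the quantities of the label under consideration. A superscript $+$ marks values after the next vote.

**Step 1: estimates for $j\ge J$.** The function $\theta\mapsto\ln\mathbb Ee^{\theta Z_1}$ has its minimum, $-I$, at $\theta=1$. Since $f(z)\le e^{\theta(z+\Delta)}$ for $\theta\ge0$,
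$$\psi_j(z)\le e^{\Delta+z-jI}.\tag{4}$$
Taking instead $\theta=1-\rho\operatorname{sign}(z)$ with $\rho\in(0,1)$ gives $\psi_j(z)\le\exp(\omega+2\Delta+\xi-\rho|z|+C\rho^2j)$. With $\rho$ small and $C_0$ large, we obtain
$$\psi_j(z)\le j^{-2}e^\omega\quad\text{whenever }|z|\ge jI/3.\tag{5}$$

We have $F(r)\le Cr$ and $R(\omega)\le e^{\tau\omega}/\tau$. An unexposed label thus satisfies $e^\omega\le Ce^{\tau\omega}/j$, so
$$e^\omega\le Cj^{-1-\tau}\quad\text{if the label is not exposed.}\tag{6}$$
In the other direction, $F(r)\ge\min(1,r/r^*)$, and $R(\omega)\ge e^{\omega/2}$ for $\omega\le0$. So $F(r)\ge e^{\min(\omega,0)/2}/(Cj)$. It follows that
$$e^\omega>F(r)\ge(Cj)^{-2}\quad\text{if the label is exposed.}\tag{7}$$
An exposed label therefore has $z\ge jI-2\ln(Cj)\ge jI/2$. So at most one label is exposed. Neither is exposed in a *central* state, meaning one with $|z|<jI/2$.

**Step 2: the process $U_j=\min(e^\omega,F(r))$ satisfies (2) for $j>J$.** Suppose first that our label is not exposed. A plain step multiplies $e^\omega$ by $e^{Z_1+I}$. A guarded step, in which our label has role 2, multiplies it by $e^{H(b)-X_b(v)}$. Either factor has mean 1 when our label is true, and is smallest when the vote is for our label. Since $U_{j-1}\le e^{\omega^+}$, (P1) and (6) give (2) with weight $Cj^{-1-\tau}$.

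Now suppose our label is exposed and takes a guarded step. Then $\omega^+=\omega+h$, where $h=X_b(v)-\eta-r$ and $|h|\le B+D$. Put $\beta=R'(\omega)\in(0,1)$. By the choice of $\tau$,
$$R(\omega+h)-R(\omega)=\tfrac1\tau\ln\big(1+\beta(e^{\tau h}-1)\big)\le\beta(h+\tau h^2)\le\beta\big(X_b(v)-r-\eta/2\big).$$
The bound $R(\omega)\le e^{\tau\omega}/\tau$ is equivalent to $R(\omega)\le\beta(R(\omega)+1/\tau)$. Dividing by $j\ge2/(\tau\eta)$ gives $r\le\beta(r+\eta/2)$. Hence $R(\omega^+)\le(j-1)r+\beta X_b(v)$, that is,
$$r^+\le r+\frac{\beta X_b(v)}{j-1}.$$
Since $F$ is concave and $F'(r)=\kappa_\eta/b$,
$$U_{j-1}\le F(r^+)\le U_j+\frac{\kappa_\eta\beta}{b(j-1)}X_b(v).$$
This is (2) for a multiple of $\mathbf g_b$ whose norm is at most $\kappa_\eta/(j-1)$.

**Step 3: the potential for $j\ge J$.** Let $A_j=1+\sum_{m=J}^{j-1}m^{-2}\le1+\eta$, and set
$$\Phi_j=A_jU_j+\psi_j(z)\,\mathbb 1[\,|z|<jI/2\,].$$
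Its initial value is as claimed. We check (2) for $j>J$.

In a central state the step is plain, and $\Phi_{j-1}\le A_je^{\omega^+}+\psi_{j-1}(z^+)$. The right side has mean $\Phi_j$ and is smallest at a vote for our label. By (4), $\Phi_j\le3e^{\Delta-jI/2}\le j^{-2}$. So (P1) gives weight $Cj^{-2}$.

In a noncentral state, $|z^+|\ge(j-1)I/3$ because the steps are bounded. If the new state is central, then $U_{j-1}=e^{\omega^+}$, and (5) bounds the $\psi$ term by $(j-1)^{-2}U_{j-1}$. Whether or not it is central, $\Phi_{j-1}\le A_jU_{j-1}$. Since $\Phi_j=A_jU_j$, Step 2 applies with its weights multiplied by $A_j$.

If a label loses because $r\ge r^*$, its potential is at least 1. We then freeze both potentials.

**Step 4: the last $J$ votes.** We may continue with any potential whose current value is at most $\Phi_J$.

If neither label is exposed, then $\psi_J(z)\le\Phi_J$, by (5) in the noncentral case. Continue with $\psi_j(z)$, which ends at the losing probability $f(z)$. Its weights are at most $C/\Delta$ by (P2). They are also at most $C/\sqrt j$ by (P1) and (P3), because $f$ is monotone with values in $[0,1]$.

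Otherwise $y$ is exposed with $r_y<r^*$. For $y$, use (P2) with the ramp in $G$ that is 0 at $\eta J/4$ and 1 at $\eta J/2$. The sum $G$ has mean zero under $P_y$. By Hoeffding's inequality and (7), this potential starts at no more than
$$e^{-\eta^2J/(8B^2)}\le(CJ)^{-2}\le\Phi_J.$$
For $l$, apply (P2) to $-G$, with the ramp that is 1 at $G=\eta J/2$ and 0 at $G=3\eta J/4$. Since $H(B)=D$, Markov's inequality bounds its starting value by $e^{3\eta J/4-DJ}$. On the other hand, $\omega_y\le R(\omega_y)<r^*J$, so
$$\omega_l=-\omega_y-2JI-2\xi>-(D-\eta)J-2\xi\ge\tfrac34\eta J-DJ.$$
Thus $l$'s current potential $e^{\omega_l}$ is large enough. Both ramps have weights at most $C/J$, and each equals 1 when its label loses. ∎

### B.2 Proof of Theorem 4

We first account for the restriction to two labels, which is vacuous when $k=2$. For distinct $y,l,l'$, let $Y=\mathbf s[l]+\mathbf s[l']-2\mathbf s[y]$ over $M$ votes. Under $P_y$,
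$$\mathbb Ee^{aY/3}=e^{-MI_3},\qquad\text{where }e^{-I_3}=3p^{1/3}q^{2/3}+(k-3)q.\tag{8}$$
The AM–GM inequality for $\sqrt{pq},\sqrt{pq},q$ gives $I_3>I$. Fix $\zeta>0$ with $(1-\zeta)I_3-a\zeta/3>I$, and take $M=\lceil(1-\zeta)N\rceil$.

Apply (P2) to the ramp in $Y$ that is 0 at $-\zeta N$ and 1 at 0, and sum over the pairs $\{l,l'\}$. By (8), this potential starts at no more than $k^2e^{-(I+c)N}$. Its weights are at most $C/N$, and it reaches at least 1 if $y$ is not kept.

Add to it the potentials of $y$'s $k-1$ duels, freezing each one when it is abandoned. The final sum is at least the conditional probability that $\hat y\ne y$. If $1\le\Delta+\xi\le N/C$ with $C$ large, then $J\le\zeta N$. Several duels are active only at positions $j>\zeta N$, which have total weight at most $C$. Lemmas 2 and 9 now give error rate
$$(k-1)\psi_N(0)+Ce^{-NI-\xi}$$
with
$$\Lambda\le(1+\eta)\kappa_\eta\ln(N/J)+C+C\min(J/\Delta,\sqrt J).$$
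The factor $(1+\eta)\kappa_\eta$ is arbitrarily close to $\kappa$ for small $\eta$.

For (a), take $\xi=0$ and use (4).

For (b), take $\Delta=0$. Then $(k-1)\psi_N(0)$ is the expectation of
$$\sum_{l\ne y}\Big(\mathbb 1[\mathbf s[l]>\mathbf s[y]]+\tfrac12\mathbb 1[\mathbf s[l]=\mathbf s[y]]\Big).$$
This sum equals the plurality loss unless two other labels both reach $\mathbf s[y]$. By (8) with $M=N$, its expectation is at most $\epsilon_N+k^3e^{-(I+c)N}$. This proves (b).

For (c), use the conditional expectations under $P_y$ of the plurality loss with uniform tie-breaking. This loss is nonincreasing in $\mathbf s[y]$ and nondecreasing in the other counts, so (P1) applies. One vote affects it only if, among the other votes, some $l\ne y$ is within 1 of $y$. By (P3) the weights are at most $C/\sqrt j$, and their sum is at most $C\sqrt N$. ∎

## Appendix C Proof of the lower bounds

### C.1 From one round to a family of learners

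A *vote model* is a joint distribution of a uniform label $y$, a hidden *mode*, and $N$ votes. Its *error* is the least error probability of a rule that predicts $y$ from the votes. Its *deficit* at position $j$ is $\mathbb E d_j$, where
$$d_j=\max_{l\ne y}\big(\mathbb P(v_j=l\mid y,\text{ mode, earlier votes})-q\big)_+.$$

**Lemma 10.** Suppose a vote model has error at least $\mathcal E$ and all deficits at most $\sigma$. If $0<\theta<1/N$ and $S\ge(1+\theta)\sigma T+\theta^{-2}$, then
$$\mathcal M_N(T,S)\ge(1-N\theta)^2\,\mathcal E\,T.\tag{9}$$
Consequently, whenever $\Lambda_N(\epsilon)$ is finite,
$$\epsilon+\sigma\Lambda_N(\epsilon)\ge\mathcal E.\tag{10}$$
The same holds for plurality boosters if every plurality rule has error at least $\mathcal E$.

*Proof.* Draw $T$ independent samples of the model. Replace each vote by its true label independently with probability $\theta$. Build the resulting table into the learners, and let $\mathbf x_t=t$.

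A learner casts its tabulated vote if its running sum in (1) is at most $S-1$. Otherwise, and after round $T$, it votes for the true label. Each term in (1) is at most 1, and is nonpositive for a correct vote. So (1) holds surely, for all cost matrices.

Consider the ideal run in which the tabulated votes are always cast. Fix a position $j$ and a round. Condition on the past rounds, the booster's coins, the label, the mode, and the earlier votes with their replacement coins. The true label's row $\mathbf g$ is then fixed, and
$$\mathbb E\,\mathbf g[v]\le(1-\theta)(q+d_j)\|\mathbf g\|_1.$$
We have $e^{\theta x}\le1+(e^\theta-1)x$ on $[0,1]$, and $(e^\theta-1)(1-\theta)\le\theta$. Hence the term $Z=\mathbf g[v]-q\|\mathbf g\|_1$ satisfies $\mathbb Ee^{\theta Z}\le e^{\theta d_j}$. Averaging over the current sample gives
$$\mathbb E[e^{\theta Z}\mid\text{past rounds}]\le1+(e^\theta-1)\sigma\le e^{\theta(1+\theta)\sigma}.$$
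By the maximal inequality for nonnegative supermartingales, with probability at least $1-\theta$ the running sum never exceeds $(1+\theta)\sigma T+\theta^{-1}\ln(1/\theta)\le S-1$.

So with probability at least $1-N\theta$, no running sum exceeds $S-1$ before round $t$. On this event the actual and ideal runs agree through round $t$. The event and the booster's state are independent of the $t$-th sample. Independently again, no vote in round $t$ is replaced with probability at least $1-N\theta$. The booster therefore errs in round $t$ with probability at least $(1-N\theta)^2\mathcal E$. Summing over $t$ and fixing a worst table gives (9).

For (10), take $S=(1+\theta)\sigma T+\theta^{-2}$, let $T\to\infty$, and then let $\theta\to0$. ∎

**Lemma 11.** For $M\ge C$ and any integer $r$ with $|r|\le cM$, there is a set $E\subset[k]^M$ on which $\mathbf s[2]-\mathbf s[1]\in\{r,r+1\}$ and $\mathbf s[1]-\mathbf s[l]\ge cM$ for all $l\ge3$, such that
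$$P_1(E)\ge M^{-C}\exp(-MI-ar/2-Cr^2/M).$$

*Proof.* Let $\tilde{\mathbf u}=e^I(\sqrt{pq},\sqrt{pq},q,\dots,q)$, with product measure $\tilde P$. Then
$$P_1/\tilde P=\exp\big(-MI-a(\mathbf s[2]-\mathbf s[1])/2\big).$$
Set $\mathbf s[l]=\lfloor M\tilde{\mathbf u}[l]\rfloor$ for $l\ge3$. Split the other votes between labels 1 and 2 with the required difference, and let $E$ consist of all sequences with these counts. We have $\|\mathbf s-M\tilde{\mathbf u}\|_\infty\le|r|+k$. Since $\sqrt{pq}>q$, this gives the lead over labels $l\ge3$.

The type-class bound [5, Theorem 11.1.4] states that $\tilde P(E)\ge(M+1)^{-k}e^{-M\,\mathrm{KL}(\mathbf s/M\|\tilde{\mathbf u})}$. Finally, the divergence is at most the $\chi^2$ distance, which is at most $C(|r|+k)^2/M^2$. ∎

Lemma 11 with $r=1$ bounds $\epsilon_N$ from below. Inequality (4) and a union bound bound it from above. For large $N$,
$$N^{-C}e^{-NI}\le\epsilon_N\le ke^{-NI}.\tag{11}$$

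### C.2 Proof of Theorem 5(a) and (b)

Assume $3\eta<2I$, and let $\mu=H^{-1}(2I-3\eta)$. For $b>B$, set $H(b)=D$ and $\pi_b=\mathbf u^1$, so that (3) still holds.

**The model.** Consider the scales $n_0\le n\le n_1$, where $n_0=\lceil C_1\Delta\rceil$ and $n_1=\lfloor c_1N\rfloor$, with $C_1$ large and $c_1$ small. If $n_0>n_1$, the claims are trivial. Let $r_n=\lceil(2I-2\eta)n/a\rceil$, and let $E_n$ be the set from Lemma 11 with $M=N-n$ and $r=r_n$. For small $c_1$,
$$P_1(E_n)\ge N^{-C}e^{-NI+\eta n/2}.$$
Put $\epsilon=e^{\Delta-NI}$ and $\alpha_n=k\epsilon/(nP_1(E_n))$. Since $\Delta\ge\ln N$, a large $C_1$ ensures $\alpha_n\le1/N$ and $1/n_0\le\eta$.

If $y\ne1$, the votes follow $P_y$. If $y=1$, choose mode $n$ with probability $\alpha_n$, and an idle mode otherwise. Votes follow $P_1$ with one exception. In mode $n$, if the first $N-n$ votes lie in $E_n$, an *attack* occurs: the remaining votes are independent, and position $j$ uses $\pi_{\mu n/j}$. Given $y=1$, the attack at scale $n$ has probability $k\epsilon/n$.

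**The deficits.** By (3), and because $H'\le1$ is nonincreasing, the deficit at position $j$ is at most
$$\epsilon\sum_{n\ge\max(j,n_0)}\frac{H'(\mu n/j)}n\le\epsilon\Big(\frac1{n_0}+\int_\mu^B\frac{H'(b)}b\,db\Big)\le\epsilon\Big(\eta+\int_{2I-3\eta}^D\frac{dx}{H^{-1}(x)}\Big).\tag{12}$$
The last factor tends to $1/\kappa$ as $\eta\to0$.

**The error.** In an attack at scale $n$, consider the log-likelihood ratio
$$L_n=\sum_{j=1}^n\ln\frac{\pi_{\mu n/j}[v_j]}{\mathbf u^2[v_j]}.$$
The function $K(b)=H(b)-bH'(b)$ is nondecreasing by concavity, and $K(b)/b^2=-(H(b)/b)'$. By (3),
$$\mathbb EL_n=\sum_{j=1}^nK(\mu n/j)\le n\int_0^1K(\mu/x)\,dx=n\mu\int_\mu^\infty\frac{K(b)}{b^2}\,db=nH(\mu)=(2I-3\eta)n.$$
The summands of $L_n$ are independent and bounded. By Chebyshev's inequality, $L_n\le(2I-2\eta)n$ with probability at least $1-C/n$.

Let $Q_1$ be the law of the votes given $y=1$. Let $Q^{(n)}$ be the part of $Q_1$ that comes from attacks at scale $n$ with $L_n\le(2I-2\eta)n$. Every prefix in $E_n$ has $P_1/P_2\le e^{-ar_n}\le e^{-(2I-2\eta)n}$. Therefore $Q^{(n)}\le\alpha_nP_2$ pointwise, and $\sum_nQ^{(n)}\le\min(Q_1,P_2)$. Every prediction rule thus has error at least
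$$\frac1k\sum_{\mathbf v\in[k]^N}\min(Q_1(\mathbf v),P_2(\mathbf v))\ge\epsilon\sum_{n=n_0}^{n_1}\frac1n\Big(1-\frac Cn\Big)\ge\epsilon\big(\ln(N/\Delta)-C\big).\tag{13}$$
Substituting (12) and (13) into (10), with $\eta$ small enough, proves (a).

**Plurality rules.** Keep the same modes and sets, and put $\nu=(2I-3\eta)/D$. In an attack at scale $n$, positions $\nu n<j\le n$ now vote uniformly, and positions $j\le\nu n$ follow $\mathbf u^1$. A uniform vote has $d_j=\gamma/k$. Position $j$ is affected only by scales $j\le n<j/\nu$, so its deficit is at most
$$\epsilon\,\frac\gamma k\big(\eta+\ln(1/\nu)\big).$$
The factor multiplying $\epsilon$ tends to $1/\kappa_0$ as $\eta\to0$.

Over the last $n$ votes, $\mathbf s[1]-\mathbf s[2]$ has mean at most $\gamma\nu n\le r_n-\eta n/a$. By Chebyshev's inequality, label 2 finishes strictly ahead of label 1 with probability at least $1-C/n$. So every plurality rule has error at least the right side of (13), and (10) proves (b). ∎

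For a single $S\ge N^5$, use (9) in place of (10), with $\theta=N^{-2}$ and the largest admissible $T$. Both $(1-N\theta)^2$ and $\sigma T/S$ are then $1-O(1/N)$. This proves the claim in the remark of Section 4.

### C.3 Proof of Theorem 5(c)

Let $n_1=\lfloor c_1\min(\xi,N)\rfloor$ with $c_1$ small. For $1\le n\le n_1$, let $r_n$ be a most likely value of $\mathbf s[1]-\mathbf s[2]$ over $n$ votes from $P_1$. Then $|r_n|\le n$, and by Chebyshev's inequality this value has probability at least $c/\sqrt n$.

Let $E_n$ be the set from Lemma 11 with $M=N-n-2$ and $r=r_n$. There is a constant $C_2$, independent of $c_1$, such that
$$m=N^{-C_2}e^{-NI-C_2n_1}\quad\text{satisfies}\quad\alpha_n:=m/P_1(E_n)\le N^{-2}\ \text{ for all }n.$$

Draw votes from $P_y$. When $y=1$, choose mode $n$ with probability $\alpha_n$, and an idle mode otherwise. In mode $n$, if the prefix lies in $E_n$ and the next two votes are $(1,1)$, change them to $(2,2)$. Each position is affected by at most two modes, so every deficit is at most $2m/k\le m$.

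The new law given $y=1$ satisfies $1-1/N\le Q_1/P_1\le1+(p/q)^2/N$. For large $N$, this ratio lies strictly between $q/p$ and $p/q$. A Bayes rule for the model therefore always picks a label with the most votes. Every such rule has error exactly $\epsilon_N$ on the unchanged votes.

The change never helps this rule: if label 1 was tied or behind, it is now strictly behind. If the last $n$ votes have $\mathbf s[1]-\mathbf s[2]=r_n$, the change turns a strict win into a strict loss. Indeed, label 1 led label 2 by one or two votes, and it led every other label because $cM>n$. The model's error is therefore at least
$$\epsilon_N+\frac mk\sum_{n=1}^{n_1}\frac{cp^2}{\sqrt n}\ge\epsilon_N+cm\sqrt{n_1}.$$
By (11) and $\xi\ge\ln^2N$, we have $e^{-\xi}\epsilon_N\le m$ for small $c_1$ and large $N$. Now (10) gives $\Lambda_N((1+e^{-\xi})\epsilon_N)\ge c\sqrt{n_1}-1$. ∎

## Appendix D Remaining proofs

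*Proof of Theorem 6.* The model with laws $P_y$ has deficit zero and error $\epsilon_N$. So (10) rules out every $\epsilon<\epsilon_N$.

Let $1\le\Delta=o(N)$. By (11), Theorem 5(a) applies with $\Delta+\ln N$ in place of $\Delta$, and $\ln\frac N{\Delta+\ln N}\sim\ln\frac N\Delta$. This gives the lower bound in the first formula. By monotonicity, it also gives $(\kappa-o(1))\ln N$ for every error rate at most $2\epsilon_N$. Theorem 5(c) supplies the square-root term whenever that term exceeds $\ln N$.

For the upper bounds in the last two formulas, use (11) and Theorem 4(b) with $\xi+C\ln N$ in place of $\xi$. If this exceeds the permitted range, then $\xi\ge cN$ and Theorem 4(c) suffices. For the first formula, use Theorem 4(a) with $\Delta/2$ when $\Delta\ge\ln^2N$. Otherwise $\ln(N/\Delta)\sim\ln N$, and the second formula with $\xi=0$ suffices. ∎

*Proof of Corollary 7.* By Theorems 6 and 4(c), $N(\epsilon)$ is the least $N$ with $\epsilon_N\le\epsilon$. Its asymptotics follow from (11). For $N=N(\epsilon)$, we have $\epsilon<\epsilon_{N-1}\le Ce^{-NI}$, so Theorem 5(a) with $\Delta=\ln N$ gives (a). For $N=\lceil(1+\rho)N(\epsilon)\rceil$, we have $\epsilon=e^{\Delta-NI}$ with $\Delta/N\to I\rho/(1+\rho)$. Theorems 4(a) and 5(a) give (b). ∎

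*Proof of Proposition 8.* Uniform votes, as in [10], have deficit $\gamma/k$ and error $1-1/k$. So (10) gives the lower bound.

For the upper bound, let $x_l=(\mathbf s[l]/N-q)/\gamma$, so that $\sum_lx_l=1$. Predict $l$ with probability proportional to $(x_l)_+$. The conditional mistake probability is at most $\sum_{l\ne y}(x_l)_+$. By (P2), each summand has a potential with weights $1/(\gamma N)$. That potential starts at no more than the standard deviation of $x_l$, which is at most $\sqrt{q/N}/\gamma\le\epsilon/k$. Lemma 2 completes the proof. ∎
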